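# How Much Generation Does Compositional Perception Require? An Exponential Separation for Occam Learners on Random Generators

Claude

*Autonomous unpublished manuscript*

## Abstract

Brady et al. (2025b) argue that compositional generalization is easier to obtain by inverting a decoder than by learning an encoder, but their theory does not give a gap in data efficiency. We prove an exponential gap for minimum description length and Bayesian learners. We consider Gaussian random generators from their function class, with $K$ slots of $q$ values each and $D$ parameters per pixel, as $K\to\infty$. An encoder that recognizes almost all $q^K$ scenes must store $(1-o(1))D\ln q^K$ nats about the generator, whatever its architecture, training algorithm and image dimension. This bound is tight. Fitting a concisely describable training set $S$ with small error takes at most about $D\ln|S|$ nats. Under a universal simplicity prior, encoders therefore fail even when such a set contains $q^{0.99K}$ scenes. For additive generators they recognize only an $O(\ln K/K)$ fraction of all scenes. A decoder with the same prior and a penalty of logarithmic size recognizes every scene, by search, after training on $D$ suitably chosen scenes. We prove a similar failure for posterior samples of linear classifiers and wide ReLU networks trained on additive scenes with few objects.

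## 1 Introduction

A vision system can map images directly to latent variables with an *encoder*, or it can learn a *decoder* and search for the latents that reproduce an image. Kilbertus et al. (2018) conjectured that generalization beyond the training support favors the second route. Brady et al. (2025b) made the question concrete by asking whether generation is needed to recognize unseen combinations of familiar concepts.

For a class $\mathcal F_{\rm int}$ of compositional generators, they showed that the derivative constraints on decoders are simple, while those on encoders involve the data manifold. This leaves open whether encoders need more data, since a generic preference for simple models might supply the missing constraints. Their experiments suggest that it does not. A weakly constrained decoder reached about 79% out-of-domain accuracy on a task where encoder-only models stayed below 0.01%.

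We quantify how much a model has to know about the generator, and compare this with how much the training labels force it to know.

**Theoretical Analysis.** Let $H=K\ln q$ be the entropy of a scene, let $D$ be the number of generator parameters per pixel, and let $K$ be large. For a Gaussian random generator we show the following.

1. Every nearly perfect encoder defines a conditional generative model that predicts about $H$ nats of each image. To do so it must store about $DH$ nats, and this amount suffices (Secs. 3.1 and 3.2).
2. For additive generators, almost the same storage is needed to recognize even a fraction of scenes of order $\ln K/K$ (Theorem 3.3).
3. Fitting a concisely describable set $S$ with small error takes at most about $D\ln|S|$ nats (Theorem 3.4). The simplest fitting encoders thus cannot generalize unless $|S|=q^{(1-o(1))K}$. For decoders, $D$ scenes are enough (Theorem 3.6).

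The first two statements hold for arbitrary encoders. The third concerns learners that select or sample models by description length.

**Bayesian Networks.** Sec. 4 replaces programs by neural networks with Gaussian weights. For additive generators and enough pixels, posterior samples trained on scenes with $o(K/\ln K)$ objects do asymptotically no better than chance on full scenes.

## 2 Problem Setup

All logarithms are natural unless a base is shown. The letter $C$ denotes absolute constants, and $\mathbb E_z$ is the uniform average over scenes.

**Generators.** The class $\mathcal F_{\rm int}$ consists of the diffeomorphisms from $\mathbb R^{Km}$ onto their image in $\mathbb R^{d_x}$ of the form

$$f(z)=\sum_{k=1}^K f^k(z_k)+P(z),\qquad z_k\in\mathbb R^m, \tag{2.1}$$

where $P$ is a polynomial of degree at most $n$. We take $n\ge1$ and $K\ge2$. The case $n=1$ is called *additive*.

Each slot takes $q\ge2$ values, labelled $0,\dots,q-1$. We place them at the vertices of a regular $q$-gon in $\mathbb R^m$, with $m\ge2$. For $n=1$, any placement in any dimension gives the same model. The set of scenes is $\mathcal Z=\{0,\dots,q-1\}^K$, and $H=\ln|\mathcal Z|$.

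Let $V$ be the space of restrictions to $\mathcal Z$ of scalar functions of the form (2.1), with inner product $\mathbb E_z[uu']$. Its dimension satisfies

$$K(q-1)+1\le D\le qK+(2K+1)^n,$$

with equality on the left for $n=1$. Since $V$ is invariant under cyclic shifts of each slot, it has an orthonormal basis $\varphi_1,\dots,\varphi_D$ of scaled sines and cosines, and $\sum_j\varphi_j^2$ is constant. The vectors $v_z=D^{-1/2}(\varphi_j(z))_j$ therefore satisfy

$$|v_z|=1,\qquad \mathbb E_z\,v_zv_z^\top=I/D,\qquad |v_z-v_y|^2\ge 2q/D\quad(z\ne y). \tag{2.2}$$

The last bound holds because $V$ contains the orthonormal functions $\sqrt q\,\mathbf 1[z_k=a]$ of any one slot.

We draw the generator from the standard Gaussian on this class:

$$f(z)=Fv_z,\qquad F\in\mathbb R^{d_x\times D}\text{ with independent }N(0,1)\text{ entries}.$$

Each image has the standard Gaussian density $\gamma$. If $d_x\ge2Km+1$, then almost surely $f$ extends to an element of $\mathcal F_{\rm int}$ (Appendix A.1).

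**Perception.** An encoder is a measurable map $g:\mathbb R^{d_x}\to\mathcal Z$. Let $\operatorname{agr}(y,z)$ count the slots in which $y$ and $z$ agree. The *slot accuracy* and *scene accuracy* are

$$\operatorname{acc}(g)=\tfrac1K\,\mathbb E_z\operatorname{agr}(g(f(z)),z),\qquad \operatorname{acc}^*(g)=\mathbb P_z[g(f(z))=z].$$

A decoder $\hat f$ perceives by search, $x\mapsto\arg\min_{z\in\mathcal Z}|x-\hat f(z)|$. We call it *perfect* if this recovers every scene.

**Compositional generalization.** The learner sees all pairs $(z,f(z))$ for $z$ in an in-domain set $S\subseteq\mathcal Z$. An encoder *fits* if it misclassifies at most a fraction $\delta\in(0,1)$ of $S$. A decoder fits if its mean squared error on $S$ is at most $\tau^2$.

We call $S$ *determining* if no nonzero element of $V$ vanishes on it. The main example is the set $S_s$ of scenes with at most $s$ nonzero slots, which we read as scenes with at most $s$ objects. It is determining for $s\ge n$. Indeed, every element of $V$ is a combination of products of at most $n$ indicators $\mathbf 1[z_k=a]$ with $a\ne0$, and evaluating these products on $S_n$ gives a triangular system. Every determining set contains one of size $D$, which can be selected greedily.

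**Occam learners.** Fix a universal prefix machine whose programs describe models. An encoder program reads finitely many digits of its input, and is assigned a default output if it does not halt. A decoder program computes any requested pixel to any requested precision. Let $\ell(p)$ be the length of $p$ in nats, so that $\sum_pe^{-\ell(p)}\le1$. The letter $c$ denotes constants that depend only on the machine.

We model an additional inductive bias by a penalty $R(p)\in[0,\lambda]$. It may depend on the data and need not be computable. An *Occam learner* is either of the following:

- the *minimum description length (MDL) learner*, which minimizes $\ell+R$ over fitting programs;
- the *Bayesian learner*, which samples a fitting program with probability proportional to $e^{-\ell-R}$.

Finally, $\kappa(S)$ is the length of the shortest program that prints $q,K,n$ and $S$. For fixed $n$, both $S_s$ and its greedy determining subset have $\kappa=O(\ln(qK))$.

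## 3 Theoretical Analysis

All proofs are in Appendix A.

### 3.1 What an accurate encoder must store

For $\alpha\ge1/q$ define

$$\Phi(\alpha)=K\Big(\alpha\ln(q\alpha)+(1-\alpha)\ln\frac{1-\alpha}{1-1/q}\Big),$$

and set $\Phi=0$ below $1/q$. This function rises from $0$ at chance level to $\Phi(1)=H$, and $\Phi(\alpha)\ge\alpha H-K\ln2$.

We measure a conditional image density $p(x\mid z)$ by its improvement in log-likelihood over a model that knows nothing about $f$:

$$\operatorname{gain}(p)=\mathbb E_z\ln\frac{p(f(z)\mid z)}{\gamma(f(z))}.$$

**Lemma 3.1.**

*(i) For an encoder $g$ and $t\ge0$, let $p_t(x\mid z)\propto\gamma(x)e^{t\operatorname{agr}(g(x),z)}$. For every $f$, we have $\sup_t\operatorname{gain}(p_t)\ge\Phi(\operatorname{acc}(g))$.*

*(ii) Every fixed conditional density $p$ satisfies $\mathbb E_f\,e^{D\operatorname{gain}(p)}\le1$.*

Part (i) is elementary. It says that an accurate encoder is also a partial generative model. Part (ii) says that each nat of gain costs $D$ nats of knowledge about $f$. Together they give the following bound.

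**Theorem 3.2.** *For all $n,K,q,d_x$, every fixed encoder $g$ and every $\alpha\in[0,1]$,*

$$\mathbb P_f[\operatorname{acc}(g)\ge\alpha]\le e^{-D\Phi(\alpha)}.$$

*If $\hat g$ is produced by any algorithm with any access to $f$, then its mutual information with $f$ satisfies*

$$I(f;\hat g)\ge D\,\Phi\big(\mathbb E\operatorname{acc}(\hat g)\big).$$

The bound does not depend on $d_x$, so a larger supply of pixels to choose from does not reduce the cost.

Theorem 3.2 would still allow an encoder with half the storage to recognize half the scenes. For additive generators with many slots this is impossible.

**Theorem 3.3.** *Let $n=1$ and $\eta\in(0,1)$. For all $K,q,d_x$ and every fixed encoder $g$,*

$$\mathbb P_f\Big[\operatorname{acc}^*(g)\ge\frac{C\ln K}{\eta^4K}\Big]\le e^{-(1-\eta)DH}.$$

The difficulty is that the set of recognized scenes depends on $f$ and can be far from isotropic. We show that every sufficiently dense set of scenes becomes nearly isotropic after removing a subspace that reveals little about the scene.

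### 3.2 What fitting the training set costs

**Theorem 3.4.** *Let $S\subseteq\mathcal Z$ be nonempty and $\beta\in(0,1)$. With probability at least $1-\beta$, some fitting encoder has length at most*

$$\kappa(S)+(D+2)\ln\frac{cD|S|}{\delta\beta}.$$

This encoder stores one pixel of the generator, to just the precision needed to tell the scenes of $S$ apart.

Take $S=\mathcal Z$ and $\delta=\beta=1/K$, with $n$ fixed and $K\to\infty$. Theorem 3.4, together with Theorem 3.2 and a union bound over programs, shows that the shortest encoder with scene accuracy at least $1-1/K$ has length

$$(1+o(1))\,DH$$

with probability tending to one.

### 3.3 Decoders and the separation

A decoder that fits a determining set can be made to generalize at almost no extra cost.

**Proposition 3.5.** *Let $S$ be determining. For almost every $f$ and all sufficiently small $\tau>0$, the following hold.*

*(i) With no penalty, the Bayesian decoder is perfect with probability at least $e^{-\kappa(S)-c}$.*

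*(ii) Let $R=0$ on decoders in $V^{d_x}$ and $R=\lambda>\kappa(S)+c$ on all others. Then the MDL decoder is perfect, and the Bayesian decoder is perfect with probability at least $1-e^{\kappa(S)+c-\lambda}$.*

We can now state the main result.

**Theorem 3.6.** *Fix $n\ge1$ and $\rho\in[0,1)$. Let $K\to\infty$, with $q,d_x,S,\delta,\lambda$ depending arbitrarily on $K$, subject to*

$$\ln(|S|/\delta)\le(\rho+o(1))H,\qquad \kappa(S)+\lambda=o(DH).$$

*Let $\hat g$ be the encoder returned by an Occam learner with any penalty bounded by $\lambda$. Each of (a) and (b) holds with probability at least $1-3/K$, even after the best permutation of slots and relabelling of their values.*

*(a) $\Phi(\operatorname{acc}(\hat g))\le(\rho+o(1))H$. In particular, $\operatorname{acc}(\hat g)$ stays bounded away from $1$ and is at most $\rho+1/\log_2q+o(1)$. If $\rho=0$, it is at most $1/q+o(1)$.*

*(b) If $n=1$, then $\operatorname{acc}^*(\hat g)=O_\rho(\ln K/K)$.*

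*(c) If $S$ is determining and $\tau$ is sufficiently small, an Occam decoder with the penalty of Proposition 3.5, of size $\kappa(S)+c+\ln K$, is perfect with probability at least $1-1/K$.*

Since $|S|/|\mathcal Z|$ is exponentially small, the same bounds hold when accuracy is measured only out of domain.

For a concrete case, take $n=1$ and $\delta=1/K$. The decoder is perfect after seeing the $K(q-1)+1$ scenes with at most one object. The encoder still has vanishing scene accuracy after seeing the largest set $S_s$ with at most $q^{0.99K}$ elements.

**Other objectives.** Parts (a) and (b) use only that the encoder of Theorem 3.4 passes the training criterion. With $\delta=1/(2|S|)$ it returns the true latents of every training image. So for $|S|\le|\mathcal Z|^{\rho/2}$, both parts apply to any criterion, supervised or not, that is met by every encoder that is exact on the training images.

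**Takeaways.** The inductive bias needed for generalization has very different sizes in the two directions. For the sets $S_s$, a decoder needs a penalty of $O(\ln(qK))$ nats, while no penalty of $o(DH)$ nats is enough for an encoder.

Some condition on $S$ is necessary. By the classical Occam bound (Blumer et al., 1987), the shortest encoder that exactly fits $O(DH)$ uniformly random scenes does reach any fixed accuracy. The separation therefore concerns systematic gaps in the data.

## 4 Bayesian Networks

The encoder of Theorem 3.4 uses high precision and exhaustive search. Neither is essential to the effect.

Consider encoders $g(x)_k=\arg\max_a\psi_{k,a}(x)$. Under the prior, the $qK$ scores $\psi_{k,a}$ are independent centered Gaussian processes with a common kernel $\mathcal K$. We assume that, for some $\Lambda\ge1$,

$$\mathbb E\psi(x)^2\le|x|^2,\qquad \mathbb E(\psi(x)-\psi(x'))^2\le|x-x'|^2,\qquad \mathcal K(x,x')-\langle x,x'\rangle/\Lambda\succeq0. \tag{4.1}$$

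Linear classifiers with standard Gaussian weights satisfy this with $\Lambda=1$. Infinitely wide ReLU networks with $L$ hidden layers, variance-preserving Gaussian weights and no biases satisfy it with $\Lambda=2^L$ (Appendix A.6).

**Theorem 4.1.** *Let $n=1$, $S=S_s$ with $s\ge1$, $\beta\in(0,1)$ and $d_x\ge Cs^2\ln(qK/\beta)$. Draw $\hat g$ from a prior satisfying (4.1), conditioned on fitting $S$. With probability at least $1-3\beta$,*

$$\Phi(\operatorname{acc}(\hat g))\le C\Lambda s\ln\frac{qK}{\delta\beta}.$$

For fixed depth, $\delta=\beta=1/K$ and $s=o(K/\ln K)$, the slot accuracy is at most $1/q+o(1)$. In contrast, a linear layer from one-hot latents to pixels lies in $V^{d_x}$. It is perfect once it fits $S_1$ closely enough.

## 5 Related Work

**Compositional generalization.** Guarantees for structured decoders are due to Lachapelle et al. (2023), Wiedemer et al. (2024) and Brady et al. (2025a). Proposition 3.5 combines their extrapolation principle with a short coding argument. Brady et al. (2025b) posed the question studied here and analyzed the derivatives and expressivity of encoder classes. Garg et al. (2026) prove dimension lower bounds for linear readouts of sparse features, and Barin-Pacela et al. (2026) study compositional failures of amortized encoders experimentally. Our storage bounds allow arbitrary encoders and any dimension. The classical comparison of Ng and Jordan (2001) concerns in-distribution error.

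**Simplicity bias and causal direction.** Janzing and Schölkopf (2010) relate causal direction to description length, and Kilbertus et al. (2018) argue that anticausal extrapolation calls for search with a causal model. Marty et al. (2026) study simplicity bias through compression. The closest argument to ours is that of Yang et al. (2026), who show for language models that a fitting rule shorter than every fitting invariant rule cannot itself be invariant. Theorem 3.6 also compares description lengths. Its new ingredients are a tight length for generalizing encoders and a quantitative failure bound, for typical generators with no planted spurious feature.

**Information stored by learners.** Brown et al. (2021) and Feldman et al. (2025) prove that accurate learners can be forced to retain information about their samples. We bound information about the generator, whose $q^K$ images are strongly dependent, and use the Brascamp–Lieb inequality to handle that dependence. The additive model is essentially a sparse superposition code (Joseph and Barron, 2012). Reading a classifier as an energy-based model, as in Lemma 3.1(i), is a known idea (Grathwohl et al., 2020).

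## 6 Discussion

**Limitations.** The generators are Gaussian, slots take finitely many values, and Theorem 3.6 is asymptotic in $K$. The decoder is trained with known latents, and we do not bound the running time of search. Generation is shown to be necessary only in the log-likelihood sense of Lemma 3.1. Theorem 3.4 shows that reconstructing every pixel is unnecessary.

The failure results do not cover all encoder training methods. Hard constraints, minimum-norm solutions, posterior averages and gradient descent may retain more about the images than the labels require. Theorem 3.2 says how much they must retain to succeed.

**Conclusion.** In this model, recognizing all scenes costs $D$ nats per nat of scene entropy. Labels on a concisely describable training set force at most about $D$ nats per nat of that set's entropy. Reconstruction supplies the remainder from only $D$ scenes, which gives Occam decoders an exponential advantage in the number of combinations they must see.

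## Appendix A: Proofs

Symbols introduced in a subsection are local to it.

### A.1 The random generator belongs to $\mathcal F_{\rm int}$

Extend each coordinate of $z\mapsto v_z$ to $\mathbb R^{Km}$ as a polynomial of degree at most $n$ plus smooth, compactly supported functions of single slots. Call the extension $v(z)$. Let $\sigma(z)$ apply $t\mapsto t+t^{2n+1}$ to each coordinate. Its coordinates restrict to elements of $V$, so $\sigma=Mv$ on $\mathcal Z$ for some matrix $M$.

The map $(v,\sigma-Mv)$ is an injective immersion, because $\sigma$ is a linear function of it. By Whitney's projection argument, almost every linear image of it in dimension $d_x\ge2Km+1$ is again an injective immersion. By Fubini's theorem, for almost every $F$ there is thus an injective matrix $A$ such that

$$\tilde f=Fv+A(\sigma-Mv)$$

is an injective immersion. It is proper, since $\tilde f=A\sigma+O(1+|z|^n)$, so it is an embedding. It has the form (2.1) and equals $f$ on $\mathcal Z$. ∎

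### A.2 Proofs of Lemma 3.1 and Theorem 3.2

**The key inequality.** Let $w_i\in\mathbb R^D$ be finitely many unit vectors, and let $c_i>0$ satisfy $\sum_ic_iw_iw_i^\top\preceq I$. Then for measurable $h_i\ge0$,

$$\mathbb E_F\prod_ih_i(Fw_i)^{c_i}\le\prod_i\Big(\int h_i\,\gamma\Big)^{c_i}. \tag{A.1}$$

When the sum equals $I$, this is the geometric Brascamp–Lieb inequality (Ball, 1989; Bennett et al., 2008) for the maps $F\mapsto Fw_i$ and the functions $h_i\gamma$. In general, complete the sum to $I$ using eigenvectors of the difference, and assign them the constant function $1$.

**Proof of Lemma 3.1.** For every $x$,

$$\mathbb E_z\,e^{t\operatorname{agr}(g(x),z)}=M(t):=\big(1+(e^t-1)/q\big)^K.$$

So the normalizing constants of $p_t(\cdot\mid z)$ have mean $M(t)$. Jensen's inequality gives

$$\operatorname{gain}(p_t)\ge tK\operatorname{acc}(g)-\ln M(t). \tag{A.2}$$

Since $\sup_{t\ge0}(tK\alpha-\ln M(t))=\Phi(\alpha)$, part (i) follows.

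For (ii), apply (A.1) with $w_z=v_z$, $c_z=D/|\mathcal Z|$ and $h_z=p(\cdot\mid z)/\gamma$. The hypothesis holds by (2.2). ∎

**Proof of Theorem 3.2.** Put $X_t(f,g)=D(tK\operatorname{acc}(g)-\ln M(t))$. By (A.2) and Lemma 3.1(ii), $\mathbb E_fe^{X_t(f,g)}\le1$ for every fixed $g$. Markov's inequality and optimization over $t$ give the first claim.

The same bound shows that $e^{X_t}$ has mean at most $1$ under the product of the laws of $f$ and $\hat g$. The Donsker–Varadhan inequality then gives $\mathbb EX_t(f,\hat g)\le I(f;\hat g)$. Optimizing over $t$ gives the second claim. ∎

### A.3 Proof of Theorem 3.3

Identify $V$ with $\mathbb R^D$, so that $u(z)=\sqrt D\langle u,v_z\rangle$. Note that $qK/2\le D\le qK$. Set

$$\varepsilon=\frac\eta{20},\quad \alpha=\frac{C\ln K}{\eta^4K},\quad \xi=\ln(qK),\quad r=\Big\lceil\frac2{\alpha\varepsilon^2}\Big\rceil,\quad N=\Big\lceil\frac{3D\ln(2D)}{\varepsilon^2}\Big\rceil.$$

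We may assume $\alpha\le1$. For a large enough absolute constant $C$,

$$r\le\frac{\varepsilon^2K}6,\qquad \frac{11r\xi}\varepsilon\le\varepsilon H,\qquad \ln\frac1{\varepsilon\alpha}\le\varepsilon H,\qquad \ln2+N\ln\frac2\alpha\le\varepsilon DH. \tag{A.3}$$

The first two bounds follow from $r=O(\varepsilon^2K/(C\ln K))$ and $\xi\le3\ln q\ln K$. For the last two, use $2/\alpha\le1/(\varepsilon\alpha)\le K$ and $N\le8D\xi/\varepsilon^2$, and note that $\alpha\le1$ implies $(\ln K)^2/K=O(C^{-3/4}\varepsilon^3)$.

A *pattern* consists of a set $B$ of pairs $(k,a)$ and $r$ functions $u_i(z)=\sum_ku_{i,k}(z_k)$, where the $u_{i,k}$ take integer values in $[-qK^2,qK^2]$. The number of patterns is at most

$$2^{qK}(qK)^{3qKr}\le e^{8Dr\xi}.$$

Given a pattern, let $U\subseteq V$ be the span of the constant function, the $u_i$, and the indicators $\mathbf 1[z_k=a]$ for $(k,a)\in B$. Write $v_z=a_z+b_z$ with $a_z\in U$ and $b_z\perp U$. Let $n_B(z)$ count the slots with $(k,z_k)\in B$.

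**Lemma A.1.** *Every $T\subseteq\mathcal Z$ with $|T|\ge\alpha|\mathcal Z|$ has a pattern such that, for $z$ uniform on $T$,*

$$\mathbb E_T\,n_B(z)\le r,\qquad \mathbb E_T\,b_zb_z^\top\preceq\frac{1+3\varepsilon}DI,\qquad \mathbb E_T|a_z|^2\le\varepsilon^2. \tag{A.4}$$

*Proof.* Let $\mu=(|\mathcal Z|/|T|)\mathbf 1_T$, so that $\|\mu\|^2\le1/\alpha$. Let $\mu_k(a)=\mathbb E_z[\mu\mid z_k=a]$. By Bessel's inequality, $\sum_k\|\mu_k-1\|^2\le1/\alpha$.

*First bound.* Take $B=\{(k,a):\mu_k(a)>1+\varepsilon\}$. For $y>1+\varepsilon$ we have $y\le2(y-1)^2/\varepsilon^2$. Hence

$$\mathbb E_T\,n_B=\frac1q\sum_{(k,a)\in B}\mu_k(a)\le\frac2{\alpha\varepsilon^2}\le r.$$

Bessel's inequality also gives $|B|\le q/(\alpha\varepsilon^2)\le qr/2$.

*Second bound.* Write a mean-zero $w\in V$ as $\sum_kw_k(z_k)$ with mean-zero terms. Then

$$\mathbb E_Tw^2=\sum_k\mathbb E_z[\mu_kw_k^2]+Q(w),\qquad Q(w)=\sum_{k\ne l}\mathbb E_z[\mu w_kw_l].$$

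Let $\chi_{k,i}$ be an orthonormal basis of the mean-zero functions of slot $k$. The matrix entries of $Q$ are $\langle\mu,\chi_{k,i}\chi_{l,j}\rangle$ for $k\ne l$. These products are orthonormal for $k<l$, so the squared Frobenius norm of $Q$ is at most $2/\alpha$. Thus at most $r$ eigenvalues exceed $\varepsilon$, and their sum is at most $2/(\alpha\varepsilon)\le\varepsilon r$.

Let $e_i=\sum_ke_{i,k}(z_k)$ be the corresponding orthonormal eigenvectors, so that $|e_{i,k}|\le\sqrt q$. Obtain $u_{i,k}$ by rounding $K^2e_{i,k}$ to integers, and set any remaining $u_i$ to zero. Then $\|e_i-u_i/K^2\|\le1/(2K)$.

Now let $w\perp U$. Then $w$ has mean zero and $|\langle w,e_i\rangle|\le\|w\|/(2K)$. Since $r\le K$, this gives $Q(w)\le2\varepsilon\|w\|^2$. Also $w_k(a)=0$ for $(k,a)\in B$, so the first sum is at most $(1+\varepsilon)\|w\|^2$. Hence $\mathbb E_Tw^2\le(1+3\varepsilon)\|w\|^2$, which is the second bound.

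*Third bound.* Consider the quadratic form $w\mapsto\mathbb E_z[(\mu-1)w^2]$ on $V$, in the basis $\{1,\chi_{k,i}\}$. Its diagonal block for slot $k$ is a compression of multiplication by $\mu_k-1$, so it has squared Frobenius norm at most $q\|\mu_k-1\|^2$. The other entries contribute at most $2/\alpha$, again by Bessel's inequality. The total is at most $(q+2)/\alpha\le2q/\alpha$.

We have $\dim U\le2qr$ and $1/\alpha\le r/4$. Taking the trace over $U$ and using Cauchy–Schwarz gives

$$D\,\mathbb E_T|a_z|^2\le\dim U+\sqrt{\dim U\cdot2q/\alpha}\le3qr.$$

So $\mathbb E_T|a_z|^2\le6r/K\le\varepsilon^2$. ∎

Fix a pattern, and let $T=\{z:g(f(z))=z\}$. Let $\mathcal E$ be the event that $|T|\ge\alpha|\mathcal Z|$ and that (A.4) holds for this pattern. We bound $\mathbb P(\mathcal E)$.

**Step 1: The subspace $U$ reveals little.** Let

$$\mathcal Z_0=\{z:n_B(z)\le r/\varepsilon,\ |a_z|^2\le\varepsilon\}.$$

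The vector $a_z$ is determined by the values at $z$ of the functions spanning $U$. Each $u_i$ takes at most $2qK^3+1\le(qK)^3$ values. So on $\mathcal Z_0$, the vector $a_z$ takes at most

$$(qK+1)^{r/\varepsilon}(qK)^{3r}\le\Gamma:=e^{3r\xi/\varepsilon}$$

values.

Condition on the restriction $F|_U$, which is independent of $F|_{U^\perp}$. Let $p_z$ be the conditional probability that $z\in T$. The conditional law of $f(z)$ is $N(Fa_z,(1-|a_z|^2)I)$, which depends on $z$ only through $a_z$. The sets $g^{-1}(z)$ are disjoint, so the $p_z$ with a common value of $a_z$ sum to at most $1$. Hence $\sum_{z\in\mathcal Z_0}p_z\le\Gamma$. Define

$$p=\frac\Gamma{\varepsilon\alpha|\mathcal Z|},\qquad \mathcal Z_1=\{z\in\mathcal Z_0:p_z\le p\}.$$

Then $p<1$ by (A.3), and $|\mathcal Z_0\setminus\mathcal Z_1|\le\varepsilon\alpha|\mathcal Z|$. The set $\mathcal Z_1$ depends on $F$ only through $F|_U$.

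**Step 2: Spread tuples are rarely recognized.** Put $A=(1+11\varepsilon)N/D$. Call a tuple $(z^1,\dots,z^N)\in\mathcal Z_1^N$ *spread* if $\sum_ib_{z^i}b_{z^i}^\top\preceq AI$.

Given $F|_U$ and a spread tuple, apply (A.1) with $w_i=b_{z^i}/|b_{z^i}|$, weights $c_i=|b_{z^i}|^2/A$, and the indicators of the events $z^i\in T$. The weights sum to at least $(1-\varepsilon)N/A\ge(1-12\varepsilon)D$. So the conditional probability that the whole tuple lies in $T$ is at most $p^{(1-12\varepsilon)D}$.

**Step 3: On $\mathcal E$, many spread tuples are recognized.** On $\mathcal E$, Markov's inequality and Step 1 show that $T'=T\cap\mathcal Z_1$ has at least $(1-3\varepsilon)|T|$ elements. Hence

$$\mathbb E_{T'}\,b_zb_z^\top\preceq\frac{1+3\varepsilon}{(1-3\varepsilon)D}I\preceq\frac{1+9\varepsilon}DI.$$

We use the matrix Chernoff bound (Tropp, 2012). If $0\preceq X_i\preceq I$ are independent $D\times D$ matrices with $\sum_i\mathbb EX_i\preceq\nu I$, then $\sum_iX_i\preceq(1+\varepsilon)\nu I$ except with probability $De^{-\varepsilon^2\nu/3}$. With $\nu=(1+9\varepsilon)N/D$, it shows that at least half of the tuples in $(T')^N$ are spread.

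Thus, on $\mathcal E$, a uniformly random tuple from $\mathcal Z^N$ is spread and lies in $T$ with probability at least $\frac12(\alpha/2)^N$.

**Step 4: Comparison.** Draw a uniform tuple independently of $F$. Steps 2 and 3 bound the probability that it is spread and lies in $T$ from above and below. They give

$$\mathbb P(\mathcal E)\le2(2/\alpha)^Np^{(1-12\varepsilon)D}.$$

By Lemma A.1, we may sum over patterns. Using (A.3),

$$\ln\mathbb P[\operatorname{acc}^*(g)\ge\alpha]\le8Dr\xi+\varepsilon DH-(1-12\varepsilon)D\Big(H-\frac{3r\xi}\varepsilon-\varepsilon H\Big)\le-(1-15\varepsilon)DH.$$

Since $15\varepsilon<\eta$, the theorem follows. ∎

### A.4 Proof of Theorem 3.4

Let $\theta$ be the first row of $F$. Choose $h=2^{-j}$ with

$$\frac{\delta\beta}{4D|S|}<h\le\frac{\delta\beta}{2D|S|},$$

and put $t=h\sqrt D$. Round the entries of $\theta$ to multiples of $h$. The result $\hat\theta$ satisfies $|\theta-\hat\theta|\le t/2$.

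The encoder computes $x_1-\langle\hat\theta,v_y\rangle$ to within $t/4$ for each $y\in S$. It returns the first $y$ whose computed value has modulus at most $t$, and a default if there is none.

**Error.** On input $f(z)$ with $z\in S$, the scene $z$ passes this test. Any other $y$ that passes satisfies $|\langle\theta,v_z-v_y\rangle|\le2t$. By (2.2), this Gaussian variable has standard deviation at least $2/\sqrt D$, so the event has probability at most $t\sqrt D=hD$. The expected fraction of errors on $S$ is therefore at most $|S|hD\le\delta\beta/2$. By Markov's inequality, the encoder fits with probability at least $1-\beta/2$.

**Length.** The program consists of a fixed routine, a description of $q,K,n,S$, the integer $j$ in unary, and $\hat\theta$. Write each entry of $\hat\theta$ with a sign, $j$ fractional bits and a unary integer part. This takes at most $j+3+|\theta_i|$ bits. Since $\mathbb Ee^{|\theta_i|}\le e^2$, we have $\sum_i|\theta_i|\le2D+\ln(2/\beta)$ with probability at least $1-\beta/2$. The total length is then at most

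$$\kappa(S)+(D+1)\ln\frac{4D|S|}{\delta\beta}+5D+\ln\frac2\beta+c,$$

which gives the claim after enlarging $c$. ∎

### A.5 Proofs of Proposition 3.5 and Theorem 3.6

For a set $G$ of programs, write $\pi(G)=\sum_{p\in G}e^{-\ell(p)}$.

**Proof of Proposition 3.5.** Since $S$ is determining, there is a constant $C_S$ such that every fitting $\hat f\in V^{d_x}$ satisfies $\max_z|\hat f(z)-f(z)|\le C_S\tau$. By (2.2), the images $f(z)$ are almost surely distinct. Once $2C_S\tau$ is smaller than their minimum distance, every such $\hat f$ is perfect. Fitting programs exist, by rational approximation of $F$.

Given a fitting program $p$, let $p^*$ evaluate it on $S$ and return, pixel by pixel, the least-squares fit from $V$. This is computable because the Gram matrix of the basis on $S$ is invertible. Orthogonal projection onto a space containing $f|_S$ cannot increase the distance to $f|_S$, so $p^*$ also fits.

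The program $p^*$ is obtained by prepending to $p$ a fixed string of length at most $\kappa(S)+c$. Hence

$$\pi(\text{fitting decoders in }V^{d_x})\ge e^{-\kappa(S)-c}\,\pi(\text{fitting decoders}).$$

Both Bayesian claims follow. If $p$ is not in $V^{d_x}$ and $\lambda>\kappa(S)+c$, then $p^*$ has a strictly smaller value of $\ell+R$. This proves the MDL claim. ∎

**Proof of Theorem 3.6.** Let $L$ be the bound of Theorem 3.4 with $\beta=1/K$. Since $\ln D=o(H)$ and $D\to\infty$, we have $L\le(\rho+o(1))DH$. The number of relabellings is $M=K!(q!)^K$, and $\ln M\le qK\ln(qK)=o(DH)$. Put

$$J=L+\lambda+\ln M+2\ln K\le(\rho+o(1))DH.$$

Let $K$ be large. For (a), choose $\alpha$ with $D\Phi(\alpha)=J$, and let $G$ be the set of programs whose slot accuracy reaches $\alpha$ under some relabelling. For (b), let $G$ be the set of programs whose scene accuracy, under some relabelling, reaches the threshold of Theorem 3.3 with $\eta=(1-\rho)/2$. In this case $(1-\eta)DH\ge J$.

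By Theorem 3.2 or 3.3 respectively, $\mathbb E_f\pi(G)\le Me^{-J}$. So with probability at least $1-2/K$, a fitting program of length at most $L$ exists and

$$\pi(G)\le e^{-L-\lambda}/K.$$

The MDL output then has length at most $L+\lambda$, so it is not in $G$. The normalizing constant of the Bayesian learner is at least $e^{-L-\lambda}$, so its output is in $G$ with probability at most $1/K$.

This proves (b) and the first claim of (a). The remaining claims of (a) follow from $\Phi(\alpha)\ge\alpha H-K\ln2$ and, for bounded $q$, from the continuity and strict monotonicity of $\Phi/K$ on $[1/q,1]$. Part (c) is Proposition 3.5(ii). ∎

### A.6 Proof of Theorem 4.1

**ReLU kernels.** The kernel of a network with $L$ hidden layers is $|x||x'|\,k^{\circ L}(t)$, where $t$ is the cosine of the angle between $x$ and $x'$ and

$$k(t)=\frac{\sqrt{1-t^2}+t(\pi-\arccos t)}\pi$$

(Cho and Saul, 2009). Since $k(1)=1$ and $k(t)\ge t$, the first two conditions of (4.1) hold. The power series of $k$ has nonnegative coefficients and linear coefficient $1/2$. So $k^{\circ L}(t)-2^{-L}t$ has nonnegative coefficients, which gives the third condition.

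To prove the theorem, we bound from below the prior probability of fitting. Replacing $\psi(x)$ by $\psi(\sqrt{d_x}\,x)/\sqrt{d_x}$ preserves (4.1). We may therefore work with the images $x_z=Gv_z$, where $G=F/\sqrt{d_x}$.

**Step 1: A linear readout for sparse scenes.** Choose $u_{k,a}\in\mathbb R^D$ with $\langle u_{k,a},v_z\rangle=\mathbf 1[z_k=a]$. Then $|u_{k,a}|^2=D/q\le K$. For $z\in S_s$, the vector $\Delta_z=v_z-v_0$ satisfies $|\Delta_z|^2\le2qs/D\le4s/K$. In particular, $|u_{k,a}||\Delta_z|\le\sqrt{2s}$.

Put $\varepsilon=1/(40\sqrt s)$. Since $|S_s|\le(qK)^s$, the Johnson–Lindenstrauss lemma shows that, with probability at least $1-\beta$,

$$|\langle Gy,Gy'\rangle-\langle y,y'\rangle|\le\varepsilon|y||y'|$$

for all $y,y'$ among $v_0$, the $u_{k,a}$ and the $\Delta_z$. Assume this holds. For $u=u_{k,a}$, set

$$w_{k,a}=Gu+\big(\langle u,v_0\rangle-\langle Gu,x_0\rangle\big)\frac{x_0}{|x_0|^2}.$$

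Then $|w_{k,a}|^2\le4K$ and $\langle w_{k,a},x_0\rangle=\langle u,v_0\rangle$. For $z\in S_s$ it follows that

$$\big|\langle w_{k,a},x_z\rangle-\mathbf 1[z_k=a]\big|\le3\varepsilon|u||\Delta_z|\le\tfrac18. \tag{A.5}$$

**Step 2: Small prior fluctuations.** Let $b^2=640(s/K)\ln(4qK/\delta)$. Let $\mathcal E_0$ be the event that $|\psi_{k,a}(x_0)|\le b/8$ for all $k,a$. Since $b/8\ge5/\sqrt K$, each of these $qK$ independent conditions has probability at least $1/K$.

Each increment $\psi_{k,a}(x_z)-\psi_{k,a}(x_0)$ has variance at most $5s/K$. So its modulus exceeds $b/8$ with probability at most $\delta/(2qK)$. Šidák's inequality states that the events $|X|\le t$ and $|Y|\le t'$ are nonnegatively correlated for a centered Gaussian pair $(X,Y)$. The same tail bound therefore holds conditionally on $\mathcal E_0$.

Let $\mathcal E$ be the event that $\max_{k,a}|\psi_{k,a}(x_z)|\le b/4$ for at least a fraction $1-\delta$ of $S_s$. A union bound over scores and Markov's inequality over scenes give

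$$\mathbb P(\mathcal E)\ge\tfrac12\mathbb P(\mathcal E_0)\ge\tfrac12K^{-qK}.$$

**Step 3: Shifting the prior.** Let $h_{k,a}(x)=b\langle w_{k,a},x\rangle$. By (A.5), these scores favor the correct labels on $S_s$ by at least $3b/4$. So every collection of scores in $\mathcal E+h$ fits.

The event $\mathcal E$ is symmetric under $\psi\mapsto-\psi$. The Cameron–Martin formula therefore gives $\mathbb P(\mathcal E+h)\ge e^{-\|h\|^2/2}\mathbb P(\mathcal E)$, where $\|h\|$ is the reproducing kernel norm. The third condition of (4.1) gives $\|h\|^2\le qK\cdot4\Lambda b^2K$. The prior probability of fitting is thus at least $e^{-J}$, where

$$J=qK\big(1280\Lambda s\ln(4qK/\delta)+\ln K\big)+\ln2\le C\Lambda Ds\ln(qK/\delta).$$

**Step 4: The posterior.** Choose $\alpha$ with $D\Phi(\alpha)=J+2\ln(1/\beta)$. If there is no such $\alpha$, the claim is trivial. By Theorem 3.2, Fubini's theorem and Markov's inequality, with probability at least $1-\beta$ over $f$ the prior mass of encoders with accuracy at least $\alpha$ is at most $\beta e^{-J}$. Their posterior mass is then at most $\beta$. Adding the three failure probabilities completes the proof. ∎
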